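# The Accuracy of Turbo Decoding with Gaussian Densities and a Random Interleaver

Claude

*Autonomous unpublished manuscript*

## Abstract

Rusmevichientong and Van Roy proved that, for Gaussian densities, a fixed point of the turbo decoding algorithm (TDA) has the correct mean, although its variances can be far off. We show that a random interleaver corrects the variances too. For arbitrary Gaussian constituents, with no assumption on sparsity, norms or conditioning, the average variance error tends to zero with the block length. The convergence is uniform in the constituents and holds for all but an exponentially small fraction of interleavers. At bounded signal-to-noise ratio, the expected Kullback–Leibler error summed over all coordinates is bounded independently of the block length, which is the optimal order.

## 1 Introduction

An estimate drawn from noisy data is most useful when its uncertainty is known. The turbo decoding algorithm [6] supplies both, since it returns an approximate posterior density for each coordinate of the signal. For Gaussian densities, Rusmevichientong and Van Roy [14] proved that its covariance iterates converge and that its fixed point has the exact posterior mean. Their experiments showed large errors in the variances.

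Other analyses of Gaussian belief propagation display the same asymmetry. Weiss and Freeman [16] and Malioutov, Johnson and Willsky [13] trace the variance error to the cycles of the graph. Du et al. [9] prove that the variances converge in general linear Gaussian models, to a limit that need not be correct. Fletcher et al. [11] show that a relative of the TDA finds the correct average variance when the two precision matrices are free.

In this paper, we add to the model of [14] an ingredient of actual turbo codes: the signal is permuted at random before its second transmission. The constituents may be dense, so their graphs need not resemble trees. For block length $n$, we extend the theorem on means to the full marginal densities in two ways.

- For **every** pair of Gaussian constituents, the average variance error is $O((\ln n)^{-c})$ with probability at least $1-2e^{-n}$. All constants are absolute (Theorem 1).
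- If the signal-to-noise ratio is at most $s$, the expected Kullback–Leibler error **summed over all $n$ marginals** is at most a fixed power of $2+s$ (Theorem 2).

The closest earlier work lies in random matrix theory. Au, Cébron, Dahlqvist, Gabriel and Male [2] proved that randomly permuted matrices are asymptotically free over the diagonal, assuming bounded norms or growth conditions on moments. The covariance recursion of the TDA is a real version of the associated subordination iteration [5]. For fixed $s$, a total error of $o(n)$ should therefore be credited to [2]. Imbert [12] has recently given a quantitative form of this comparison for the diagonal of the resolvent. The rank formula of [8] is insensitive to the sizes of matrix entries, but concerns sparse matrices. To our knowledge, no bound uniform over all constituents was known, nor was the optimal order for general dense constituents.

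Section 2 defines the algorithm. Section 3 states and proves the two theorems. Section 4 gives lower bounds and open questions.

## 2 A Definition of Interleaved Turbo Decoding

Let $x\in\Re^n$ have independent, identically distributed coordinates, with joint density $p_0$. Two independent channels, the *constituents*, are fixed in advance. The first receives $x$. The second receives $x_i$ at its input $\sigma(i)$, where the *interleaver* $\sigma$ is a uniformly random permutation known to the decoder.

We use the operators of [14]: $\alpha$ normalizes a function to a density, and $\pi$ replaces a density by the product of its marginals. Let $p_a^*$ be the density of $x$ given the output of channel $a$. The posterior given both outputs is $f=\alpha(p_1^*p_2^*/p_0)$. The TDA iterates
$$q_1\leftarrow F_1q_2,\qquad q_2\leftarrow F_2q_1,\qquad\text{where}\quad F_ag=\alpha\Big(\Big(\pi\frac{p_a^*g}{p_0}\Big)\frac{p_0}{g}\Big).$$
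A fixed point $(q_1^*,q_2^*)$ yields the approximation $\hat f=\alpha(q_1^*q_2^*/p_0)$ to $\pi f$.

## 3 The Gaussian Case

As in [14], the signal and the outputs are jointly Gaussian given $\sigma$, we have $p_0\sim N(0,I)$, and $q_1,q_2$ are Gaussian with diagonal covariances. Let $\Sigma_a\succ0$ be the covariance of the input of channel $a$ given its output. It does not depend on $\sigma$, and $\Sigma_a\preceq I$. Write $f\sim N(\mu,\Sigma)$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{dg}(A)$ for the vector of diagonal entries of $A$. The symbol $\circ$ denotes entrywise products and powers, and $\le$ between arrays is entrywise. The indicator vector of a set $U$ is $\mathbf 1_U$, and $\mathbf 1_h=\mathbf 1_{\{h\}}$.

It helps to give each constituent its own copy of the coordinates. A *system* consists of:

- two sets $H_1,H_2$ of $n$ *ports* each;
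- a positive definite matrix $Q$, block diagonal with respect to $H_1,H_2$;
- a perfect matching $M$ between $H_1$ and $H_2$.

Matchings are identified with their symmetric adjacency matrices. The partner of $h$ is $\bar h$, its edge is $e(h)=\{h,\bar h\}$, and $M_h$ is $M$ with that edge deleted. Let $E$ have columns $\mathbf 1_h+\mathbf 1_{\bar h}$ for $h\in H_1$, and put
$$G(Q)=E(E^TQE)^{-1}E^T,\qquad v(Q)=\mathrm{dg}\,G(Q).$$
For a positive vector $\omega$, let $\Omega=\mathrm{diag}(\omega_{\bar h})$ and $A=(Q+\Omega)^{-1}$, and put
$$\Psi_h(\omega)=\frac1{A_{hh}}-\omega_{\bar h}=\min_{z:\,z_h=1}\Big(z^TQz+\sum_{l\ne h}\omega_{\bar l}z_l^2\Big).\tag{1}$$
The value $\Psi_h(\omega)$ lies between the extreme eigenvalues of $Q$. Lemma 2 below shows that $\Psi$ has a unique positive fixed point $\omega^*$. We set $\hat v_h(Q)=1/(\omega_h^*+\omega^*_{\bar h})$.

The decoding problem is the system in which $M$ joins $i\in H_1$ to $\sigma(i)\in H_2$ and
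$$Q=(\Sigma_1^{-1}-\tfrac12I)\oplus(\Sigma_2^{-1}-\tfrac12I)\succeq\tfrac12I.\tag{2}$$
Indeed, $E^TQE=\Sigma^{-1}$, so $v$ lists each posterior variance twice. Index the precisions of $q_1,q_2$ by ports and write them as $\omega_h+\frac12$. Let $\ell$ and $\ell^0$ collect the linear coefficients of $\ln q_a$ and $\ln p_a^*$, respectively. A step of the TDA is then
$$\omega\leftarrow\Psi(\omega),\qquad \ell_h\leftarrow\big(A(\ell^0+M\ell)\big)_h/A_{hh}-\ell_{\bar h},$$
and it always produces $\omega_h\ge\frac12$.

Since $E^T(\ell^0-QE\mu)=0$, substitution shows that $\omega=\omega^*$, $\ell=\omega^*\circ E\mu+\ell^0-QE\mu$ is a fixed point. By [14, Theorem 2], every fixed point gives $\hat f$ the mean $\mu$. Thus $\hat f\sim N(\mu,\hat\Sigma)$ is well defined, and $\hat v$ lists each of its variances twice.

Our estimates use the Cayley transform $\phi(u)=(1-u)/(1+u)$, which is its own inverse. Suppose the spectrum of $Q$ lies in $[1/\kappa,\kappa]$, with $\kappa\ge2$. Then $S=\phi(Q)$ has norm at most $\gamma=(\kappa-1)/(\kappa+1)$. **Throughout, $C$ denotes a power of $\kappa$ whose exponent is an absolute constant, which may change from line to line.**

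For symmetric $B$ with $\|B\|\le1$, define
$$T(B)=(I-SB)^{-1}S=\sum_{j\ge0}S(BS)^j.$$
This matrix is symmetric, has norm at most $C$, and satisfies
$$T(B')-T(B)=T(B)(B'-B)T(B')=T(B')(B'-B)T(B).\tag{3}$$
The first lemma expresses both the TDA and exact inference through $T$.

**Lemma 1**

(a) *If the rows of $B$ indexed by $U$ vanish, the $U\times U$ block of $T(B)$ has norm at most $\gamma$.*

(b) *Let $W^h$ be $\phi(\Omega)$ with entry $h$ set to zero. Then $\phi(\Psi_h(\omega))=T(W^h)_{hh}$. Consequently, replacing $(Q,\omega)$ by $(Q^{-1},1/\omega)$ replaces $\Psi$ by $1/\Psi$.*

(c) *If $\tau$ is the $e(h)\times e(h)$ block of $T(M_h)$, then $1/v_h$ is the sum of the entries of $\phi(\tau)$.*

*Proof:* Let $a_0$ be supported on $U$, and put $b=T(B)a_0$ and $a=a_0+Bb$. Then $b=Sa$, so $\|b\|^2\le\gamma^2(\|a_0\|^2+\|b_{U^c}\|^2)$. This proves (a). Note also that $z=(I+Q)^{-1}a$ satisfies $a=z+Qz$ and $b=z-Qz$.

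For (b), take $B=W^h$ and $a_0=\mathbf 1_h$. For $l\neq h$, the relation $a_l=\phi(\omega_{\bar l})b_l$ says that $((Q+\Omega)z)_l=0$. Hence $(Qz)_h=\Psi_h(\omega)z_h$, and $b_h=b_h/a_h=\phi(\Psi_h(\omega))$. The last assertion follows from $\phi(1/u)=-\phi(u)$.

For (c), take $B=M_h$ and $a_0=2(I+\tau)^{-1}(1,1)^T$. On $e(h)$ we get $z=(1,1)^T$ and $Qz=\phi(\tau)(1,1)^T$. On every other edge, $z_l=z_{\bar l}$ and $(Qz)_l+(Qz)_{\bar l}=0$. So $z=Ex$, where $x$ equals one at $e(h)$. The vector $E^TQEx$ vanishes except at $e(h)$, where it equals the sum of the entries of $\phi(\tau)$. ∎

The next lemma is a stable form of the uniqueness theorem of [14].

**Lemma 2** *The map $\Psi$ has a unique positive fixed point $\omega^*$. If the entries of $\omega$ lie in $[1/\kappa,\kappa]$, then $\|\omega-\omega^*\|\le C\|\omega-\Psi(\omega)\|$.*

*Proof:* Brouwer's theorem gives a fixed point $\omega^*$ in this cube. At $\omega^*$, the minimizer in (1) is $z=A\mathbf 1_h/A_{hh}$. Put $K_{hh}=0$ and, for $l\ne h$,
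$$K_{hl}=\frac{\partial\ln\Psi_h}{\partial\ln\omega_{\bar l}}(\omega^*)=\frac{\omega^*_{\bar l}z_l^2}{\omega^*_h}.$$
Row $h$ of $K$ sums to $1-z^TQz/\omega_h^*\le1-\kappa^{-2}$.

Let $\nu_h=\omega_h^*\omega_{\bar h}^*/(\omega_h^*+\omega_{\bar h}^*)^2$. Then $\nu_hK_{hl}=\omega^*_{\bar h}\omega^*_{\bar l}A_{hl}^2$ is symmetric in $h\ne l$, and $\nu_h=\nu_{\bar h}$. So $K$ is self-adjoint on $\ell^2(\nu)$, and $KM$ has norm at most $1-\kappa^{-2}$ there.

Concavity of (1), for $Q$ and for $Q^{-1}$, together with Lemma 1(b), gives
$$\Psi(\omega)/\omega^*-1\le KM(\omega/\omega^*-1),\qquad \omega^*/\Psi(\omega)-1\le KM(\omega^*/\omega-1).$$
Hence $\xi(\omega)=\max(\omega/\omega^*,\omega^*/\omega)-1$ satisfies $\|\xi(\Psi(\omega))\|_\nu\le(1-\kappa^{-2})\|\xi(\omega)\|_\nu$. This proves uniqueness. The estimate follows because, on the cube, $\xi$ is $C$-Lipschitz, $|\omega-\omega^*|\le C\xi(\omega)$, and $1/C\le\nu_h\le1$. ∎

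We apply Lemma 2 to trial messages read off from the exact problem, as is done for unitarily invariant matrices in [3]. Define
$$t_h=T(M_h)\mathbf 1_h,\qquad w_h=t_h(h),\qquad \chi_h=t_h(\bar h)=\chi_{\bar h},$$
$$W=\mathrm{diag}(w_{\bar h}),\qquad T=T(M),\qquad R=T(W).$$
By Lemma 1(a), $|w_h|,|\chi_h|\le\gamma$. By (3),
$$t_h=Tu_h,\qquad u_h=(1-\chi_h)\mathbf 1_h-w_h\mathbf 1_{\bar h}.\tag{4}$$
In particular, the matrices with columns $u_h$ and $t_h$ have operator norm at most $C$. Since $(M-W)\mathbf 1_h=u_{\bar h}+\chi_h\mathbf 1_{\bar h}$, we also have
$$T-R=R(M-W)T=\sum_hR\mathbf 1_h\,(t_{\bar h}+\chi_hT\mathbf 1_{\bar h})^T.\tag{5}$$

**Lemma 3** $\|v-\hat v\|\le C\big(\|\mathrm{dg}(T-R)\|+\|\chi\|\big)$.

*Proof:* Take entry $h$ of (4), for $t_h$ and for $t_{\bar h}$:
$$w_h=(1-\chi_h)T_{hh}-w_hT_{h\bar h},\qquad \chi_h=(1-\chi_h)T_{h\bar h}-w_{\bar h}T_{hh}.$$
Thus $T_{hh}$ is within $C|\chi_h|$ of $w_h/(1-w_{\bar h}w_h)$.

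Put $\omega=\phi(w)$ and $w'=\phi(\Psi(\omega))$. Lemma 1(b) and (3) give $R_{hh}=w_h'/(1-w_{\bar h}w_h')$. The function $u\mapsto u/(1-w_{\bar h}u)$ has derivative at least $1/4$ on $[-1,1]$. So $\|w-w'\|$ obeys the claimed bound, and by Lemma 2 so does $\|\omega-\omega^*\|$.

Finally, Lemma 1(a,c) gives $|1/v_h-\omega_h-\omega_{\bar h}|\le C|\chi_h|$, and both $v_h$ and $\hat v_h$ lie in $[1/(2\kappa),\kappa/2]$. ∎

### 3.1 Analysis for Arbitrary Constituents

Our first theorem places no restriction on the constituents beyond those of [14].

**Theorem 1** *There are absolute constants $c_0,c>0$ such that, for all $n\ge2$ and all $\Sigma_1,\Sigma_2$, with probability at least $1-2e^{-n}$ over the interleaver,*
$$\frac1n\sum_{i=1}^n|\hat\Sigma_{ii}-\Sigma_{ii}|\le\frac{c_0}{(\ln n)^{c}}.$$

The means agree, so the same bound holds for $1/n$ times the squared Wasserstein distance between $\hat f$ and $\pi f$, whatever the observations are.

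The difficulty is that $Q$ can have arbitrarily many scales. We will regularize each edge at its own scale. These scales depend on the interleaver, so we need an estimate that holds for all scalings at once.

#### 3.1.1 Preliminary Lemmas

Define
$$\mathcal D(S,B)=\Big(\sum_h(t_{\bar h}^TB\mathbf 1_h)^2\Big)^{1/2}.$$
Let $\mathcal B(S)$ consist of $I$ and all matrices $D_1T(D_2)$ with $D_1,D_2$ diagonal of norm at most one.

**Lemma 4** $\|v-\hat v\|^2\le C\sqrt n\,\max_{B\in\mathcal B(S)}\mathcal D(S,B)$.

*Proof:* Let $D$ be the diagonal part of $T-R$, so $\|D\|\le C$. By (5),
$$\|D\|_F^2=\mathrm{tr}\,D(T-R)\le\sqrt{2n}\,\big(\mathcal D(S,DR)+C\|\chi\|\big).$$
Also $\|\chi\|=\mathcal D(S,I)\le\sqrt{2n}$. Apply Lemma 3. ∎

For fixed matrices, a large value of $\mathcal D$ is superexponentially unlikely.

**Lemma 5** *Fix $S$, $B\in\mathcal B(S)$ and $\eta\in(0,1)$. For a suitable $C$, if $r=\lfloor\eta^2n/C\rfloor\ge1$ and $M$ is uniform, then*
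$$\Pr\big(\mathcal D(S,B)^2>2\eta n\big)\le2\cdot3^n\big(C/(\eta r)\big)^r.$$

*Proof:* On this event one side, say $H_1$, contributes more than $\eta n$. Each term is at most $C$. So the set $J\subset H_1$ of ports whose terms exceed $\eta/2$ has size at least $\eta n/C$.

Choose $J'\subset J$ uniformly with $|J'|=2r$, and let $m$ be $M$ with the edges at $J'$ deleted. For $h\in J'$, (3) gives
$$\big((T(m)B)_{\bar hh}-t_{\bar h}^TB\mathbf 1_h\big)^2\le C\sum_{k\in J'\setminus\{h\}}\big(t_{\bar h}(k)^2+t_{\bar h}(\bar k)^2\big).$$
Given $h\in J'$, the right side has mean at most $Cr/|J|$. This is at most $\eta/16$ if the constant defining $r$ is large enough. So for some $J'$, the left side is at most $\eta/8$ on a subset $J''$ of size $r$. Then
$$(T(m)B)_{\bar hh}^2\ge\eta/8\quad\text{for all }h\in J''.\tag{6}$$

Now fix $J''\subset J'\subset H_1$, for which there are at most $3^n$ choices, and condition on $m$. The ports of $J'$ are matched uniformly to the $2r$ free ports of $H_2$. Each column of $T(m)B$ has at most $C/\eta$ entries whose square is at least $\eta/8$. Hence (6) has probability at most $(C/(\eta r))^r$. ∎

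For positive diagonal $\Lambda$, write $Q_\Lambda=\Lambda^{-1/2}Q\Lambda^{-1/2}$. The next lemma shows that all scalings of $Q$ give only exponentially many essentially different Cayley transforms. Its last step is the familiar argument that bounds the rank of an entrywise power of a Gram matrix; see [1].

**Lemma 6** *Let $Q$ be any positive definite $d\times d$ matrix, and let $0<\zeta\le1$. The set $\{\phi(Q_\Lambda)\}_\Lambda$ contains a $\zeta\sqrt d$-net, in Frobenius norm, with at most $(258/\zeta^4)^d$ elements.*

*Proof:* The matrix
$$Y=\begin{pmatrix}\Lambda^{1/2}\\Q^{1/2}\end{pmatrix}(Q+\Lambda)^{-1/2}$$
has orthonormal columns, and the upper left block of $YY^T$ is $(I+\phi(Q_\Lambda))/2$. Define $Y'$ likewise from $\Lambda'$. With $p(\Lambda)=\det(Q+\Lambda)$, put
$$\rho(\Lambda,\Lambda')=\det(Y^TY')=\frac{p(\sqrt{\Lambda\Lambda'})}{\sqrt{p(\Lambda)p(\Lambda')}}.$$
If $s_i$ are the singular values of $Y^TY'$, then
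$$\|\phi(Q_\Lambda)-\phi(Q_{\Lambda'})\|_F^2\le4\|YY^T-Y'Y'^T\|_F^2=8\sum_i(1-s_i^2)\le-16\ln\rho(\Lambda,\Lambda').$$

Let $q=\lceil256/\zeta^4\rceil$ and $N=(q+1)^d$. The polynomial $p$ has degree one in each variable, and its coefficients are principal minors of $Q$. So $p^q=\sum_{j\in\{0,\dots,q\}^d}b_j\Lambda^j$ with all $b_j\ge0$. Therefore $\rho^q$ is the inner product of the unit vectors $\big(\sqrt{b_j\Lambda^j/p(\Lambda)^q}\big)_j\in\Re^N$ attached to $\Lambda$ and $\Lambda'$.

Suppose $N+1$ transforms were pairwise more than $\zeta\sqrt d$ apart. The Gram matrix of their unit vectors would have nonnegative off-diagonal entries below $e^{-q\zeta^2d/16}\le e^{-\sqrt q\,d}\le1/N$. It would be strictly diagonally dominant, and so of rank $N+1$, which is impossible. A maximal separated set is thus the required net. ∎

We now introduce the regularization. Given $\kappa\ge2$, let
$$\epsilon=1/\kappa,\qquad\psi(u)=\frac{u+\epsilon}{1+\epsilon u}.$$
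The function $\psi$ is operator monotone and maps $(0,\infty)$ into $[1/\kappa,\kappa]$. It satisfies $\phi(\psi(u))=\gamma\phi(u)$ and $\psi(1/u)=1/\psi(u)$. For the rest of Section 3.1, the spectrum of $Q$ itself is unrestricted.

**Lemma 7** *There is an absolute constant $c_1$ with the following property. If $\ln n\ge\kappa^{c_1}$, then for every $Q$, with probability at least $1-e^{-n}$,*
$$\|v(\psi(Q_\Lambda))-\hat v(\psi(Q_\Lambda))\|^2\le\epsilon n\quad\text{for all positive diagonal }\Lambda.$$

*Proof:* By Lemma 4, it suffices to show that $\mathcal D(S,B)\le3\sqrt{\eta n}$ for all $S=\gamma\phi(Q_\Lambda)$ and $B\in\mathcal B(S)$, where $\eta$ is a suitable fixed negative power of $\kappa$.

Let primes refer to a second matrix $S'$ of this form. For any symmetric contraction $X$,
$$T(X)-T'(X)=(I-S'X)^{-1}(S-S')(I-XS)^{-1}.$$
Moreover $(I-M_hS)^{-1}\mathbf 1_h=(I-MS)^{-1}u_h$, and these vectors are the columns of a matrix of norm at most $C$. Hence $\sum_h\|t_h-t_h'\|^2\le C\|S-S'\|_F^2$. Together with (3), this shows that $\mathcal D(S,I)$ and $\mathcal D(S,D_1T(D_2))$ are $C$-Lipschitz in $S,D_1,D_2$ for the Frobenius norm, for every $M$.

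Use Lemma 6 for $S$, and a grid for the entries of $D_1,D_2$. This gives a list of $\kappa^{O(n)}$ pairs $(S,B)$, independent of $M$, that approximates every value of $\mathcal D$ to within $\sqrt{\eta n}$. In Lemma 5 we have $r\ge\kappa^{-O(1)}n$ when $c_1$ is large. So some listed pair has $\mathcal D^2>2\eta n$ with probability at most
$$\kappa^{O(n)}\exp\big(-\kappa^{-O(1)}n\ln n\big).$$
The implied constants are absolute, so this is at most $e^{-n}$ for large $c_1$. ∎

The last lemma bounds the cost of regularizing, using only quantities of the regularized system. We transfer it from exact inference to the TDA by graph covers, a standard device for belief propagation [15].

**Lemma 8** *Let $n\ge2$ and $Q'=\psi(Q)$. Let $D$ be diagonal with $0\preceq D\preceq I$ and $D\preceq Q$. For every $M$, and for both $u=v$ and $u=\hat v$,*
$$\sum_hD_{hh}\,|u_h(Q)-u_h(Q')|\le2\sqrt\epsilon\sum_h\big(1+u_h(Q')+u_h(Q'^{-1})\big).$$

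*Proof:* Consider first $u=v$. Put $Q_1=(Q+\epsilon I)/(1-\epsilon^2)$, so that
$$Q_1-Q=\epsilon I+\epsilon^2Q_1,\qquad Q'^{-1}=Q_1^{-1}+\epsilon I.$$
Write $G,G_1,G'$ for $G(Q),G(Q_1),G(Q')$. Then $G_1\preceq G$ and $G_1\preceq G'$, so the left side is at most $\mathrm{tr}\,D(G-G_1)+\mathrm{tr}\,D(G'-G_1)$. Since $\mathrm{tr}\,QG=\mathrm{tr}\,Q_1G_1=n$,
$$\mathrm{tr}\,D(G-G_1)\le\mathrm{tr}\,Q(G-G_1)=\mathrm{tr}\,(Q_1-Q)G_1\le\epsilon\,\mathrm{tr}\,G'+\epsilon^2n.\tag{7}$$

Let $\tilde E$ be $E$ with the rows in $H_2$ negated. Let $z\sim N(0,Q_1^{-1})$, and let $z'$ be $z$ plus independent $N(0,\epsilon I)$ noise. The kernel of $\tilde E^T$ is the range of $E$, so $G_1=\mathrm{Cov}(z\mid\tilde E^Tz)$ and $G'=\mathrm{Cov}(z'\mid\tilde E^Tz')$. Set
$$G_2=\mathrm{Cov}(z\mid\tilde E^Tz')=Q_1^{-1}-Q_1^{-1}ZQ_1^{-1},\qquad Z=\tilde E(\tilde E^TQ'^{-1}\tilde E)^{-1}\tilde E^T.$$
We have $G_2\succeq G_1$ and $\mathrm{tr}\,ZQ'^{-1}=n$. Because $Q'$ is block diagonal, $\mathrm{dg}\,Z=v(Q'^{-1})$. Thus
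$$\mathrm{tr}\,D(G_2-G_1)\le\mathrm{tr}\,Q_1(G_2-G_1)=n-\mathrm{tr}\,ZQ_1^{-1}=\epsilon\sum_hv_h(Q'^{-1}).\tag{8}$$
The triangle inequality for conditional standard deviations gives $\sqrt{G'_{hh}}\le\sqrt{(G_2)_{hh}}+\sqrt\epsilon$. Hence
$$\mathrm{tr}\,D(G'-G_2)\le\sum_h2\sqrt{\epsilon G'_{hh}}\le\sqrt\epsilon\sum_h(1+G'_{hh}).\tag{9}$$
Adding (7), (8) and (9) proves the claim for $v$.

For $u=\hat v$, take an $n$-regular bipartite graph of girth at least $g$, with $k$ vertices on each side. Such graphs exist for all $g$: take bipartite double covers of the regular graphs of large girth from [10]. By König's theorem, its edges can be properly colored by the $n$ edges of $M$.

Place a copy of the appropriate block of $Q$ at each vertex, and join ports according to the colors. This is a system with matrix $Q\otimes I_k$. By uniqueness in Lemma 2, its vector $\hat v$ consists of $k$ copies of $\hat v(Q)$.

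In this system, $S$ and every $B\in\mathcal B(S)$ are block diagonal over vertices. So term $j$ of the series for $t_{\bar h}^TB\mathbf 1_h$ vanishes unless a walk of length $j$ joins the ends of $e(h)$ without using that edge. This requires $j\ge g-1$. Apply Lemma 4 with a spectral bound for the fixed matrix $Q$. It gives $\|v-\hat v\|^2/k\to0$ as $g\to\infty$. The same holds for $Q'$ and $Q'^{-1}$.

Now apply the inequality for $v$ to the large system with $D\otimes I_k$, divide by $k$, and let $g\to\infty$. ∎

#### 3.1.2 Proof of Theorem 1

*Proof:* All variances lie in $(0,1]$. By enlarging $c_0$, we may therefore assume that $\kappa=(\ln n)^{1/c_1}\ge2$. Take $Q$ as in (2). With probability at least $1-2e^{-n}$, the conclusion of Lemma 7 holds for both $Q$ and $Q^{-1}$. Fix such a matching $M$.

Let $\mathcal L$ be the set of diagonal matrices with $\Lambda_{hh}=\Lambda_{\bar h\bar h}\in[\frac12,\|Q\|]$. For $\Lambda\in\mathcal L$, passing from a system matrix $P$ to $P_\Lambda$ divides $\omega_h^*$ by $\Lambda_{hh}$ and multiplies $v_h,\hat v_h$ by $\Lambda_{hh}$.

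We have $\frac12\Lambda^{-1}\preceq Q_\Lambda\preceq\|Q\|\Lambda^{-1}$. Also, $\psi(u)\ge u$ for $u\le1$ and $\psi(u)\le u$ for $u\ge1$. Operator monotonicity gives
$$\tfrac12I\preceq\Lambda^{1/2}\psi(Q_\Lambda)\Lambda^{1/2}\preceq\|Q\|I.$$
The fixed point $\omega(\Lambda)$ for the middle matrix thus has entries in $[\frac12,\|Q\|]$. By uniqueness and compactness, it is continuous in $\Lambda$. Brouwer's theorem yields $\Lambda\in\mathcal L$ with $\Lambda_{hh}=\sqrt{\omega_h(\Lambda)\omega_{\bar h}(\Lambda)}$ for all $h$.

For this $\Lambda$, put $Q'=\psi(Q_\Lambda)$. Its fixed point satisfies $\omega^*_h\omega^*_{\bar h}=1$. By Lemma 1(b), so does that of $Q'^{-1}=\psi((Q^{-1})_{\Lambda^{-1}})$. Hence $\hat v_h(Q')\le\frac12$ and $\hat v_h(Q'^{-1})\le\frac12$. By the choice of $M$,
$$\sum_h|v_h-\hat v_h|\le2\sqrt\epsilon\,n\quad\text{for both }Q'\text{ and }Q'^{-1}.\tag{10}$$

Apply Lemma 8 to $Q_\Lambda$ with $D=\frac12\Lambda^{-1}$. For both $v$ and $\hat v$, its right side is $O(\sqrt\epsilon\,n)$ with an absolute constant. Combining this with (10),
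$$\sum_h|v_h(Q)-\hat v_h(Q)|=2\sum_hD_{hh}|v_h(Q_\Lambda)-\hat v_h(Q_\Lambda)|=O(\sqrt\epsilon\,n).$$
The theorem follows with $c=1/(2c_1)$. ∎

### 3.2 Analysis at Bounded Signal-to-Noise Ratio

We say that the signal-to-noise ratio is at most $s$ if $\Sigma_a^{-1}\preceq(1+s)I$ for $a=1,2$. In this case, the total error does not grow with $n$.

**Theorem 2** *There is an absolute constant $c_2$ such that, for all $n$ and all constituents with signal-to-noise ratio at most $s$,*
$$\mathbb E_\sigma\,\mathrm{KL}(\pi f\,\|\,\hat f)\le(2+s)^{c_2}.$$

#### 3.2.1 Preliminary Lemmas

We again take the spectrum of $Q$ in $[1/\kappa,\kappa]$, with $n\ge2$ and $M$ uniform. For ports $h,k$ on the same side, $M^{hk}$ is $M$ with their partners exchanged, and $M^{hh}=M$. Such switchings are standard for random permutations [7] and for resolvents of random regular graphs [4].

We extend $W,T,R$ to partial matchings $m$. If $m$ joins $l$ to $\bar l$, let $m_l$ be $m$ without that edge, and set $(W_m)_{ll}=T(m_l)_{\bar l\bar l}$. All other entries of $W_m$ are zero. Put
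$$T_m=T(m),\qquad R_m=T(W_m),\qquad\Gamma_m=I+m+T_m^{\circ2}+R_m^{\circ2}.$$
The matrix $\Gamma_m$ is symmetric and nonnegative, with row sums at most $C$. Its powers increase entrywise. It serves as a measure of proximity between ports that remains useful when $Q$ is dense. Only powers with absolutely bounded exponents will occur.

**Lemma 9** *Suppose $m'-m$ is supported on $U\times U$, with $|U|\le4$. Put $\Gamma=\Gamma_m$ and $g=\Gamma^3\mathbf 1_U$. Then:*

(a) $(T_{m'}-T_m)_{ij}^2+(R_{m'}-R_m)_{ij}^2\le Cg_ig_j$;

(b) $(\Gamma_{m'}^p)_{ij}\le C\big[(\Gamma^p)_{ij}+(\Gamma^{p+2}\mathbf 1_U)_i\big]$ *for each fixed $p$;*

(c) $R_{m'}^{\circ2}\le C\Gamma^{76}$.

*Proof:* With $\Delta=B'-B$, (3) gives $T(B')-T(B)=T(B)[\Delta+\Delta T(B')\Delta]T(B)$. Let $d=\mathbf 1_U$ if $\Delta$ is supported on $U\times U$, or $d=|\mathrm{dg}\,\Delta|$ if $\Delta$ is diagonal. In either case the bracket equals $\mathrm{diag}(d)^{1/2}\,\Theta\,\mathrm{diag}(d)^{1/2}$ with $\|\Theta\|\le C$. Therefore
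$$(T(B')-T(B))_{ij}^2\le C\,(T(B)^{\circ2}d)_i\,(T(B)^{\circ2}d)_j.\tag{11}$$
This proves (a) for $T$.

A port $l\notin U$ is either unmatched in both matchings or has the same partner in both. In the second case, (11) gives
$$|(W_{m'}-W_m)_{ll}|\le C\,(T(m_l)^{\circ2}\mathbf 1_U)_{\bar l}.\tag{12}$$
As in (4), column $\bar l$ of $T(m_l)$ is a bounded combination of columns $l,\bar l$ of $T_m$. Hence $|(W_{m'}-W_m)_{ll}|\le C(\Gamma^2\mathbf 1_U)_l$. This last bound is trivial for $l\in U$. Now (11) proves (a) for $R$.

By (a), $\Gamma_{m'}\le C(\Gamma+gg^T)$. Expand the $p$th power and use $g^T\Gamma^jg\le C$. Each term other than $\Gamma^p$ is at most $C(\Gamma^{p-1}g)(\Gamma^{p-1}g)^T$. The entries of $\Gamma^{p-1}g$ are at most $C$, and (b) follows.

For (c), assign each port $l$ to an element $u\in U$ maximizing $(\Gamma^2)_{lu}$. Change $W_m$ into $W_{m'}$ one class at a time. The step for $u$ has $d\le C\Gamma^2\mathbf 1_u$. If $T(B)^{\circ2}\le C\Gamma^q$ before this step, then by (11),
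$$T(B')_{ij}^2\le C(\Gamma^q)_{ij}+C(\Gamma^{q+2})_{iu}(\Gamma^{q+2})_{uj}\le C(\Gamma^{2q+4})_{ij}.$$
Four steps take the exponent through $1,6,16,36,76$. ∎

The two ends of a deleted edge are rarely close. Put $L_h=(\Gamma_{M_h}^{78})_{h\bar h}=L_{\bar h}$.

**Lemma 10** $\mathbb E L_h\le C/n$.

*Proof:* Choose $k\ne h$ uniformly on the side of $h$, independently of $M$. Let $m$ be $M_h$ without $e(k)$. For fixed $p$, Lemma 9(b) gives
$$(\Gamma_m^p\mathbf 1_{e(k)})_h\le C(\Gamma_{M_h}^{p+2}\mathbf 1_{e(k)})_h.$$
The right side has average at most $C/n$ over $k$.

Exchanging the partners of $h$ and $k$ preserves $m$ and the law of $M$. So $\mathbb E(\Gamma_m^{78})_{h\bar h}=\mathbb E(\Gamma_m^{78})_{h\bar k}\le C/n$. Finally, Lemma 9(b) in the other direction gives $L_h\le C(\Gamma_m^{78})_{h\bar h}+C(\Gamma_m^{80}\mathbf 1_{e(k)})_h$. ∎

Let $r_h=R_{M_h}\mathbf 1_h$ and $\beta_h=1/(1-w_{\bar h}r_h(h))$. By Lemma 1(a), $\frac12\le\beta_h\le C$.

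**Lemma 11** *There are vectors $y_h$ such that $R\mathbf 1_h=\beta_h(r_h+Ry_h)$ and $\sum_h\|y_h\|^2\le C\sum_hL_h$.*

*Proof:* Let $\Delta=W-W_{M_h}$, so that $\Delta_{hh}=w_{\bar h}$. By (3), $R\mathbf 1_h=r_h+R\Delta r_h$. The identity follows if $y_h$ is $\Delta r_h$ with entry $h$ set to zero.

Clearly $y_h(\bar h)^2\le CL_h$. For $l\notin e(h)$, (12) gives $|\Delta_{ll}|\le C(\Gamma_{M_l}^2)_{h\bar l}$. Lemma 9(c), with $m=M_l$ and $m'=M_h$, gives $r_h(l)^2\le C(\Gamma_{M_l}^{76})_{lh}$. Since $|\Delta_{ll}|\le2$, we obtain $\sum_{h\notin e(l)}y_h(l)^2\le CL_l$. ∎

The next lemma is a permutation analogue of the usual second moment bound for a Gaussian divergence. Write $\nabla_{jk}X=X(M)-X(M^{jk})$.

**Lemma 12** *For vector-valued functions $X_h$ of $M$, with all indices ranging over one side,*
$$\mathbb E\Big\|\frac1n\sum_{h,k}\nabla_{hk}X_h\Big\|^2\le16\sum_h\mathbb E\|X_h\|^2+\frac1n\sum_h\sum_{j,k\ne h}\mathbb E\|\nabla_{jk}X_h\|^2.$$

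*Proof:* Expand the square. If $\{h,k\}$ and $\{j,l\}$ are disjoint, then $\nabla_{hk}$ and $\nabla_{jl}$ are commuting self-adjoint operators. Thus
$$\mathbb E\langle\nabla_{hk}X_h,\nabla_{jl}X_j\rangle=\mathbb E\langle\nabla_{jl}X_h,\nabla_{hk}X_j\rangle\le\tfrac12\mathbb E\|\nabla_{jl}X_h\|^2+\tfrac12\mathbb E\|\nabla_{hk}X_j\|^2.$$
These terms give the second sum. Each ordered pair meets at most $4n$ ordered pairs, and $\mathbb E\|\nabla_{hk}X_h\|^2\le4\mathbb E\|X_h\|^2$. So the remaining terms give the first sum. ∎

#### 3.2.2 Proof of Theorem 2

*Proof:* The TDA is exact for $n=1$, so let $n\ge2$. Divide the matrix (2) by $\frac12\sqrt{1+2s}$. The ratios $v_h/\hat v_h$ are unchanged, and we may take $\kappa=2+s$. The means of $\pi f$ and $\hat f$ agree, and $u-1-\ln u\le(u-1)^2/u$. Hence
$$\mathrm{KL}(\pi f\|\hat f)=\frac12\sum_{h\in H_1}\Big(\frac{v_h}{\hat v_h}-1-\ln\frac{v_h}{\hat v_h}\Big)\le C\|v-\hat v\|^2.$$
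Since $\chi_h^2\le L_h$, Lemmas 3 and 10 reduce the theorem to $\mathbb E\|\mathrm{dg}(T-R)\|^2\le C$.

Put $X_h=\beta_h\,r_h\circ t_{\bar h}$. By (5) and Lemma 11, $\mathrm{dg}(T-R)-\sum_hX_h$ is the diagonal of
$$R\sum_h\big(\beta_hy_ht_{\bar h}^T+\chi_h\mathbf 1_h\mathbf 1_{\bar h}^TT\big).$$
The matrix with columns $t_h$ has norm at most $C$, so the displayed matrix has squared Frobenius norm at most $C\sum_hL_h$. By symmetry of the two sides, it remains to show $\mathbb E\|\sum_{h\in H_1}X_h\|^2\le C$. From now on $h,j,k\in H_1$, and we write
$$\sum_hX_h=\frac1n\sum_{h,k}\nabla_{hk}X_h+\frac1n\sum_{h,k}X_h(M^{hk}).\tag{13}$$

*The first sum.* Fix $h$ and put $\Gamma=\Gamma_{M_h}$. Then $\|X_h\|^2\le C(\Gamma^2)_{h\bar h}\le CL_h$.

For distinct $j,k\ne h$, let $U=e(j)\cup e(k)$ and $g=\Gamma^3\mathbf 1_U$. By Lemma 9(a), the switching changes $r_h(i)$ by at most $C\sqrt{g_ig_h}$ and $t_{\bar h}(i)$ by at most $C\sqrt{g_ig_{\bar h}}$. It therefore changes $\beta_h$ by at most $C(g_h+g_{\bar h})$. Since $\sum_ig_i\le C$,
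$$\begin{aligned}\|\nabla_{jk}X_h\|^2&\le C\big[(g_h+g_{\bar h})L_h+g_h(\Gamma g)_{\bar h}+g_{\bar h}(\Gamma g)_h+g_hg_{\bar h}\big]\\&\le C\big[(g_h+g_{\bar h})L_h+(\Gamma^4\mathbf 1_U\mathbf 1_U^T\Gamma^4)_{h\bar h}\big].\end{aligned}$$
With $\mathbf 1$ the all-ones vector, sums over these pairs $(j,k)$ satisfy
$$\frac1n\sum\mathbf 1_U\le2\cdot\mathbf 1,\qquad\frac1n\sum\mathbf 1_U\mathbf 1_U^T\le2(I+M_h)+\frac2n\mathbf 1\mathbf 1^T.$$
As $I+M_h\le\Gamma$, it follows that $\frac1n\sum_{j,k\ne h}\|\nabla_{jk}X_h\|^2\le C(L_h+1/n)$. By Lemmas 10 and 12, the first sum in (13) has second moment at most $C$.

*The second sum.* Bars continue to refer to $M$. Let $m'=(M^{hk})_h$. Then $X_h(M^{hk})=\mathrm{dg}(\beta'r't'^T)$, where
$$r'=R_{m'}\mathbf 1_h,\qquad t'=T_{m'}\mathbf 1_{\bar k},\qquad|\beta'|\le C.$$
Define
$$b_{hk}=\beta'/\beta_h,\qquad\rho_{hk}=\beta'(r'-r_h-Ry_h),\qquad\theta_{hk}=t'-t_{\bar k}.$$
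By Lemma 11, $\beta'r'=b_{hk}R\mathbf 1_h+\rho_{hk}$.

For $k\ne h$, the matching $m'$ differs from $M_h$ only on $\{\bar h,k,\bar k\}$, and from $M_k$ only on $\{k,h,\bar h\}$. Lemma 9(a) gives
$$\|r'-r_h\|^2\le C\big[L_h+(\Gamma_{M_h}^3\mathbf 1_{e(k)})_h\big],\qquad\|\theta_{hk}\|^2\le C\big[L_k+(\Gamma_{M_k}^3\mathbf 1_{e(h)})_{\bar k}\big].$$
Both differences vanish for $k=h$. By the bound on row sums and Lemmas 10 and 11,
$$\frac1n\,\mathbb E\sum_{h,k}\big(\|\rho_{hk}\|^2+\|\theta_{hk}\|^2\big)\le C.\tag{14}$$

By (3), we also have $t'=Tu_{hk}$, where $u_{hk}=\mathbf 1_{\bar k}+(m'-M)t'$. This vector has norm at most $C$ and is supported on $e(h)\cup e(k)$. The second sum in (13) is therefore the diagonal of
$$R\sum_{h,k}\frac{b_{hk}}n\mathbf 1_ht_{\bar k}^T\;+\;R\sum_h\mathbf 1_h\Big(\frac1n\sum_kb_{hk}\theta_{hk}\Big)^T\;+\;\Big(\frac1n\sum_{h,k}\rho_{hk}u_{hk}^T\Big)T.$$
We bound the squared Frobenius norms of the three terms.

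- The first is at most $C\sum_{h,k}b_{hk}^2/n^2\le C$.
- The second is at most $\frac Cn\sum_{h,k}\|\theta_{hk}\|^2$, by Cauchy–Schwarz.
- In the third, each column of the bracketed matrix receives at most $2n$ terms, and each term enters at most four columns. This gives the bound $\frac Cn\sum_{h,k}\|\rho_{hk}\|^2$.

Now (14) completes the proof. ∎

## 4 Discussion and Lower Bounds

One example shows the limits of both theorems. Let $n$ be even and $s>0$. Let $\Sigma_1^{-1}-I=\Sigma_2^{-1}-I$ be block diagonal, with $2\times2$ blocks whose entries all equal $s/2$. For every interleaver, the constant vector $\omega^*=\frac12\sqrt{1+2s}$ is fixed by (1), so $\hat\Sigma_{ii}=(1+2s)^{-1/2}$.

Call a block *aligned* if $\sigma$ maps it onto a block. Its two coordinates then have true variance $(1+s)/(1+2s)$. Together they contribute $\varrho-1-\ln\varrho$ to the divergence, where $\varrho=(1+s)/\sqrt{1+2s}>1$. Three conclusions follow.

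1. **Neither theorem holds for every interleaver.** For the identity, all blocks are aligned and the total error is proportional to $n$.

2. **Theorem 2 is optimal up to the value of $c_2$.** The expected number of aligned blocks is $n/(2(n-1))>1/2$. So $\mathbb E\,\mathrm{KL}\ge\frac12(\varrho-1-\ln\varrho)$ for every even $n$, and this grows like $\sqrt s$. In particular, Theorem 1 has no counterpart in Kullback–Leibler divergence.

3. **At its confidence level, Theorem 1 is optimal up to the value of $c$.** The first $r$ blocks are all aligned with probability at least $n^{-r}$. Take $s=1$ and $r=\lfloor n/(2\ln n)\rfloor$. Then an average error of order at least $1/\ln n$ occurs with probability at least $e^{-n/2}$.

Like the theorem on means that they extend, our results describe the fixed point. The covariance iterates always converge to it [14, Theorem 1]. We make no claim about convergence of the mean iterates.

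We have not tried to optimize $c$ or $c_2$. It remains open whether the expected error in Theorem 1 decays like a power of $n$, uniformly in the constituents, and whether Theorem 2 extends to log-concave densities.
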